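\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\capa}{\mathrm{cap}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Next-token Prediction Capacity: Matching Upper and Lower Bounds for One-layer Multi-head Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The next-token prediction capacity of a model is the largest number of arbitrary distinct contexts to which it can assign arbitrary next-token distributions. Madden, Fox, and Thrampoulidis proved that a one-layer transformer with $m$ neurons has capacity at least $m$. This bound does not improve with the embedding dimension or the attention heads, and it can be arbitrarily far from their upper bound. For the same model and activations, we determine the capacity up to absolute constants, as a function of all the dimensions, whenever $m\ge10\zeta$ and $m+m_0\ge\zeta\log\zeta$. Here $\zeta$ is the vocabulary size and $m_0$ is the number of heads. Neither earlier bound has the right order in general. When the embedding dimension is large, the contributions of heads and neurons multiply, but each head has only logarithmically many useful dimensions. For example, one wide head over a binary vocabulary gives capacity $\Theta(m\log m)$. The lower bound applies a higher-dimensional Sylvester--Gallai theorem both to the poles of softmax and to the Jacobian of the feedforward sub-layer.
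\end{abstract}

\section{Introduction}

A transformer \cite{vaswani} divides its parameters among an embedding, attention heads, and a feedforward neural network (FNN). Which of these parameters can it use to store a data set? A count treats them all alike, but token sequences are far from generic inputs, and exponentially many of them can be assembled from a few embedding vectors. In this paper we identify, up to a constant factor, how many parameters a one-layer transformer can use on every set of contexts.

We work in the setting of Madden, Fox, and Thrampoulidis \cite{mft}. A model has next-token prediction capacity at least $n$ if, for any $n$ distinct contexts over a vocabulary of size $\zeta$, it can output any $n$ prescribed positive distributions. They showed that a smooth model with $k$ parameters has capacity at most $k/(\zeta-1)$. Their main theorem is that a one-layer transformer with $m$ neurons has capacity at least $m$. In their construction a single head maps contexts injectively to scalars, and all the data is stored in the $m\times\zeta$ output matrix. The two bounds therefore agree in order exactly when that matrix holds a constant fraction of the parameters. Architectures with more of their parameters in the earlier sub-layers were left as a direction for future work.

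We show how to store data in the remaining matrices, and we find the obstructions that limit this. Theorem~\ref{thm:attention} replaces injectivity of self-attention by a lower bound on its rank on every subset of the contexts. Theorem~\ref{thm:fnn} shows that the FNN can exploit such a rank bound although its inputs are not in general position.

\subsection{Results}

Let $d$ be the embedding dimension, $m_0$ the number of heads, and $d_0$ the value dimension of a head. Let $\zeta\ge2$, and set
\[
q=\zeta-1,\qquad M=m+m_0,\qquad \beta(\ell)=\min\{\zeta,\ell\}^{\ell},\qquad \lambda=\min\{\ell\in\N\mid\beta(\ell)\ge M\}.
\]
For large $M$, the number $\lambda$ has order $\log M/\log\min\{\zeta,\log M\}$. For $\ell\in\N$, define
\begin{align}
\rho(\ell)&=\min\{d,d_0,m,\ell\},\notag\\
K(\ell)&=m\zeta+m\min\{d,\,m_0\rho(\ell)\}+m_0\rho(\ell)\min\{d,\,m+\ell\},\label{eq:K}\\
N(\ell)&=\min\left\{\frac{K(\ell)}{\zeta},\ \frac{m\zeta}{(q-d)_+}\right\},\notag
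\end{align}
where the last fraction is infinite if $d\ge q$. The three terms of $K(\lambda)$ count the usable parameters of the output matrix, the hidden matrix, and the heads. Our main result, Theorem~\ref{thm:main}, is that the capacity satisfies
\[
\capa=\Theta(N(\lambda))\qquad\text{whenever } m\ge10\zeta\text{ and }m+m_0\ge\zeta\log\zeta.
\]
The constants are absolute. As in \cite{mft}, the lower bound holds for every activation that is real analytic at a point and not a polynomial there, and the upper bound holds for every continuously differentiable activation. The condition $m\ge10\zeta$ can be relaxed to $m\ge\zeta$ unless $q/2<d<q$. Without the second condition our bounds are within a factor $O(\log\zeta)$ of each other, and Remark~\ref{rem:constant} shows that the formula can then fail. The result also extends to empirical capacity. Table~\ref{table} lists some special cases.

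\begin{table}[ht]
\caption{Capacity in several regimes. The lower bound of \cite{mft} is $m$ in every row. The first three rows assume $m\ge\zeta$ and $m+m_0\ge\zeta\log\zeta$.}\label{table}
\centering
\begin{tabular}{l|l}
\hline
Regime & Capacity\\
\hline
$\zeta=2$, $m_0=1$, $d,d_0\ge\log_2m$ & $\Theta(m\log m)$\\
$d\ge m+m_0\lambda$, $\ d_0,m\ge\lambda$ & $\Theta(m+mm_0\lambda/\zeta)$\\
$q\le d\le\min\{m,m_0d_0\}$, $\ d_0\le\lambda$ & $\Theta((m\zeta+md+m_0d_0d)/\zeta)$\\
$m=\zeta$, $d=q$, $d_0=1$, $m_0\ge\zeta$ & $\Theta(m_0)$\\
$d\le q/2$ & $(1+O(d/\zeta))\,m$\\
$m\le\zeta-2$ & exactly $m$\\
\hline
\end{tabular}
\end{table}

In the third row, if the query dimensions are at most $d_0$, the numerator has the order of the number of parameters outside the position matrix. So the parameter count can be attained even when almost all parameters are in the heads. The first row shows that the count can also overestimate the capacity by an arbitrarily large factor. When $d$ is much smaller than $\zeta$, as is usual for word-level vocabularies, the fifth row shows that the bound of \cite{mft} is nearly exact for any number of heads.

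\subsection{Related Work}

\subsubsection{Memory capacity of FNNs}
The subject goes back to Cover \cite{cover} and Baum \cite{baum}, who assigned a group of data points to each neuron. For real labels, Bubeck et al.\ \cite{bubeck} showed that $O(n/d)$ ReLU neurons fit $n\ge d$ points in general position in $\R^d$. Madden and Thrampoulidis \cite{mt} proved the analogue for smooth activations and generic points, and Madden \cite{madden} treated deeper networks. We use their method of passing from a surjective Jacobian to a surjective model. Their rank theorems do not apply here, because the outputs of self-attention may depend on far fewer than $n$ parameters and so need not be generic.

\subsubsection{Memory capacity of transformers}
The closest work is \cite{mft}. Kim et al.\ \cite{kim} and Kajitsuka and Sato \cite{ks1,ks2} study discrete labels, for which deep models need only about $\sqrt n$ parameters. That is impossible for exact real-valued distributions. Nichani et al.\ \cite{nichani} show that either the heads or the FNN can store facts under argmax decoding. The number of heads needed for Boolean functions is studied in \cite{rst,vdrs}.

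Two papers bound the rank of multi-head attention. Mahdavi et al.\ \cite{mahdavi} add one head at a time and make each responsible for a new group of examples. We follow this inductive scheme. Their theorem needs a common context length smaller than $d$ and queries of large Kruskal rank, and the latter fails when contexts of equal length share a last token. Dana et al.\ \cite{dana} treat token sequences of one length using linear independence of exponentials. Their Lemma~2 asserts that $H$ heads can reach rank $\min\{n,Hd\}$ on $n$ sequences. This needs a restriction on $d$, since on the $2^\ell$ binary sequences of length $\ell$ each head takes values in a space of dimension at most $\ell+2$. Theorem~\ref{thm:attention} proves a bound of this kind, for contexts of all lengths, with logarithmically many dimensions per head.

\subsubsection{Miscellaneous results}
Our geometric input is Hansen's extension of the Sylvester--Gallai theorem \cite{hansen}, in the form given by Bonnice and Edelstein \cite{be}. Removing unwanted terms by directional derivatives is a standard method for ridge functions \cite{ds}. The last row of Table~\ref{table} combines \cite{mft} with the softmax bottleneck of Yang et al.\ \cite{yang}; see also \cite{dana}.

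\subsection{Organization}

Section~\ref{sec:prelims} collects the tools and Section~\ref{sec:model} recalls the model. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} proves the rank results, the lower bound, and the main theorem. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelims}

We write $[n]=\{1,\ldots,n\}$, $e_i$ for coordinate vectors, $|\alpha|$ for the length of a sequence, and $\phi$ for softmax. Constants in $O$, $\Omega$, and $\Theta$ are absolute. For a finite set $S$, we view $\R^S$ as the functions on $S$ with pointwise operations. If $\A\subset\R^S$ is a subspace and $S'\subset S$, then $\A|_{S'}$ is the space of restrictions. A property is generic if it holds outside the zero set of a nontrivial real analytic function. In particular, a lower bound on the rank of an analytic matrix function on Euclidean space holds generically once it holds at one point.

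The functions $\beta$ and $K$ are nondecreasing, and for $a,\ell\in\N$,
\begin{equation}\label{eq:growth}
\beta(a\ell)\ge\beta(\ell)^a,\qquad K(a\ell)\le a^2K(\ell),\qquad \lambda\le1+\log_2M\le M\le K(\ell).
\end{equation}

We use two facts from differential topology. First, a $C^1$ map $\R^k\to\R^n$ with $k<n$ has image of measure zero \cite{sard}. The second is immediate from the submersion theorem and underlies \cite[Theorem~5.2]{mt}.

\begin{lemma}\label{lma:scale}
Let $\mathcal C\subset\R^n$ be closed under multiplication by positive scalars. If a $C^1$ map with values in $\mathcal C$ vanishes at a point where its differential is surjective, then $\mathcal C=\R^n$.
\end{lemma}

A subset of a finite set of vectors is \emph{elementary} if it is linearly independent and its span contains no other vector of the set. Subsets of elementary sets are elementary. The following result is from \cite{hansen,be}; see also \cite[Corollary~1.1]{gk}.

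\begin{lemma}[Hansen; Bonnice and Edelstein]\label{lma:hansen}
A finite set of nonzero, pairwise non-proportional real vectors of rank at least $2j-1$ has an elementary subset of size $j$.
\end{lemma}

Call $\psi:\R\to\R$ \emph{admissible} if it is real analytic at a point and not a polynomial there. Each derivative of such a function has isolated zeros near that point. We can therefore fix a point $\eta$ of analyticity with $\psi^{(j)}(\eta)\ne0$ for all $j\ge0$. The next lemma is a variant of the scalar rank theorem of \cite{mft}.

\begin{lemma}\label{lma:hermite}
Let $\psi$ be admissible. Let $L_1,\ldots,L_p$ be distinct functionals, each of the form $g\mapsto g(x)$ or $g\mapsto g'(x)$ with $x\in\R$. There are arbitrarily small $w_1,\ldots,w_p$ such that $[L_i(\psi(\eta+w_j\,\cdot))]_{i,j}$ is invertible. The same holds for $\psi'$.
\end{lemma}
\begin{proof}
Otherwise a nontrivial combination of the $L_i$ annihilates $\psi(\eta+w\,\cdot)$ for all small $w$. Differentiating repeatedly at $w=0$ shows that it annihilates every polynomial. This contradicts Hermite interpolation.
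\end{proof}

\section{Transformer Model}\label{sec:model}

A context is a nonempty finite sequence over $[\zeta]$. The empty sequence has its own free parameters in \cite{mft}, so it does not affect the capacity. Let $Z\in\R^{d\times\zeta}$ be the embedding matrix and $U\in\R^{d\times\N}$ the position matrix. For a context $\alpha$ of length $\tau$, set $x_t=Ze_{\alpha_t}+Ue_t$ and $X=[x_1|\cdots|x_\tau]$. The model is
\begin{equation}\label{eq:model}
h_\theta(\alpha)=\phi\Big(V^\top\psi\Big(W^\top\sum_{r=1}^{m_0}B_rX\phi(X^\top A_rx_\tau)+b\Big)\Big),
\end{equation}
where $W\in\R^{d\times m}$, $b\in\R^m$, and $V\in\R^{m\times\zeta}$. The matrices $A_r,B_r\in\R^{d\times d}$ are arbitrary subject to $\operatorname{rank}A_r\le d_r$ and $\operatorname{rank}B_r\le d_0$, with $d_r,d_0\ge1$. This is the model of \cite{mft}, with the key and query matrices multiplied into $A_r$ and the value and output matrices multiplied into $B_r$.

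\begin{definition}[\cite{mft}]
The \textbf{next-token prediction capacity} $\capa$ is the largest $n$ such that, for all distinct contexts $\alpha^1,\ldots,\alpha^n$ and all positive probability vectors $y_1,\ldots,y_n\in\R^\zeta$, some $\theta$ satisfies $h_\theta(\alpha^i)=y_i$ for all $i$. The \textbf{empirical capacity} is the largest $n$ such that, for every corpus whose documents have at most $n$ distinct proper prefixes in total, the infimum of the cross-entropy loss equals the loss of the empirical next-token distributions.
\end{definition}

\begin{lemma}[\cite{mft}]\label{lma:mft}
If $\psi$ is admissible, then $\capa\ge m$. The empirical capacity is at least $\capa$.
\end{lemma}

Subtracting the last logit from the others identifies positive probability vectors with $\R^q$. From now on we drop the outer softmax, take $V\in\R^{m\times q}$, and take targets in $\R^q$.

\section{Upper Bounds on the Capacity}\label{sec:upper}

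We refine the parameter count of \cite{mft} by choosing contexts on which most parameters are redundant.

\begin{theorem}\label{thm:upper}
Let $\psi$ be continuously differentiable. If $m<q$, then $\capa\le m$. If $d<q$, then $\capa\le m(d+\zeta)/(q-d)$. In all cases, $\capa=O(N(\lambda))$.
\end{theorem}
\begin{proof}
The outputs span a space of dimension at most $m$. If $m<q$, then $m+1$ linearly independent targets cannot be attained.

The outputs on any $n$ contexts are a $C^1$ function of $(W,b,V)$ and of $n$ inputs to the FNN. Unless $nq\le nd+m(d+\zeta)$, the attainable targets have measure zero. This proves the second claim.

It remains to show that $\capa=O(K(\lambda)/\zeta)$. Set $\ell=25\lambda$ and $s=\min\{\zeta,\ell\}$. Consider the $\beta(\ell)\ge M^{25}$ contexts in $[s]^\ell\times\{1\}$. They involve at most $\ell'=2\ell+1$ columns of $Z$ and $U$, which lie in a subspace of dimension $D=\min\{d,\ell'\}$. We work in a basis of that subspace, where the columns are described by at most $\ell'^2$ numbers. All these contexts have the same last vector $x_\tau$, so $A_r$ matters only through a vector in $\R^D$.

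The map from the average computed by head $r$ to the pre-activations is an $m\times D$ matrix of rank at most $\rho=\rho(\ell')$. Write it as $G_rG_r'$, with $G_r'\in\R^{\rho\times D}$ and with the columns of $G_r\in\R^{m\times\rho}$ in the range of $W^\top$. Then $[G_1|\cdots|G_{m_0}]$ has rank at most $R=\min\{d,m,m_0\rho\}$. It is therefore the product of an $m\times R$ and an $R\times m_0\rho$ matrix. Including $b$ and $V$, the outputs are a $C^1$ function of at most
\[
\ell'^2+m_0D+m_0\rho D+R(m+m_0\rho)+m\zeta\le\ell'^2+3K(\ell')
\]
real variables. Let $n=\lfloor(\ell'^2+3K(\ell'))/q\rfloor+1$. Since $K(\ell')/q\le5M^2\ell'^2$ and $\ell'\le75M$, we have $n\le17\cdot75^2M^4\le M^{25}$. So we can choose $n$ of these contexts, and on them the attainable targets have measure zero. By \eqref{eq:growth}, $n=O(K(\lambda)/\zeta)$.
\end{proof}

\section{Transformer Next-token Prediction Capacity}\label{sec:lower}

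Fix a finite set $S$ of contexts, of length at most $T$. Let $E$ consist of $Z$ and the first $T$ columns of $U$. We index its columns by the tokens $\gamma\in[\zeta]$ and the position symbols $\bar1,\ldots,\bar T$. Thus $x_t=Ev_t(\alpha)$, where $v_t(\alpha)=e_{\alpha_t}+e_{\bar t}$.

We use only heads with $A_r=\xi e_1e_1^\top$, where $\xi\in\R$. Such a head computes the average
\[
a_\xi(\alpha)=X\phi(\xi X^\top e_1e_1^\top x_\tau)\in\R^d.
\]
Given $H\in\N$, $D\in[d]$, and $\xi_1,\ldots,\xi_H$, define the feature space
\begin{equation}\label{eq:features}
\A=\operatorname{span}\big(\{1\}\cup\{\alpha\mapsto a_{\xi_r}(\alpha)_j\mid r\in[H],\,j\in[D]\}\big)\subset\R^S.
\end{equation}
The proof of the lower bound has three parts:
\begin{enumerate}
\item each head adds $D$ to the dimension of $\A$ on every large subset of $S$;
\item each group of $\zeta$ neurons with pre-activations in $\A$ then fits $\Omega(HD)$ contexts;
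\item $H$ and $D$ are chosen so that the model can produce these pre-activations.
\end{enumerate}

\subsection{Rank of Self-attention}

Introduce a variable $y_{ij}=y_{ji}$ for each pair of column indices of $E$. For a context $\alpha$ with length $\tau$ and last token $\gamma$, define
\[
w_t(\alpha)=y_{\gamma\alpha_t}\,y_{\alpha_t\bar\tau}\,y_{\gamma\bar t}\,y_{\bar t\bar\tau},\qquad
P_\alpha(y)=\sum_{t=1}^\tau w_t(\alpha),\qquad
Q_\alpha(y)=\sum_{t=1}^\tau w_t(\alpha)v_t(\alpha).
\]
Then
\begin{equation}\label{eq:rational}
a_\xi(\alpha)=EQ_\alpha(y)/P_\alpha(y)\qquad\text{at}\qquad y_{ij}=\exp(\xi E_{1i}E_{1j}).
\end{equation}
An actual head has positive $y$. To prove that a determinant is not identically zero, however, we may evaluate it at negative values as well. We will choose points where a prescribed group of contexts has a pole.

\begin{definition}
A subset $I$ of $S'\subset S$ is \textbf{isolated in $S'$} if there is a point $y$ with nonzero real entries such that $\{\alpha\in S'\mid P_\alpha(y)=0\}=I$ and the vectors $Q_\alpha(y)$, $\alpha\in I$, are linearly independent.
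\end{definition}

\begin{lemma}\label{lma:isolate}
Let $S'\subset S$ and $D\in\N$, and set $\mu(D)=\zeta+3D\beta(8D)$.
\begin{enumerate}
\item[(a)] Every $I\subset S'$ whose members have distinct lengths, all at least two, is isolated in $S'$.
\item[(b)] If more than $\mu(D)$ members of $S'$ have the same length, then $S'$ has an isolated subset of size $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
The variable $y_{\bar\tau\bar\tau}$ occurs in $P_\alpha$ and $Q_\alpha$ only if $|\alpha|=\tau$. In that case $P_\alpha$ is affine in it, with nonzero slope $y_{\gamma\gamma}y_{\gamma\bar\tau}^2$. So we may ignore the lengths that do not occur in $I$, by choosing their variables $y_{\bar\tau\bar\tau}$ last and avoiding finitely many values.

For (a), let $|\alpha|=\tau\ge2$. Then $P_\alpha=0$ exactly when $-y_{\bar\tau\bar\tau}$ equals
\[
f_\alpha=\sum_{t<\tau}\frac{y_{\gamma\alpha_t}y_{\alpha_t\bar\tau}}{y_{\gamma\gamma}y_{\gamma\bar\tau}^2}\,y_{\gamma\bar t}\,y_{\bar t\bar\tau}.
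\]
This Laurent polynomial is nonzero and involves no variable $y_{\bar t\bar t}$. It also determines $\alpha$. Indeed, its only term containing $y_{\bar t\bar\tau}$ reveals $\gamma$ through the factor $y_{\gamma\bar t}$, and then reveals $\alpha_t$. Choose the other variables so that the values $f_\alpha$ are nonzero and distinct within each length. For $\alpha\in I$ of length $\tau$, set $y_{\bar\tau\bar\tau}=-f_\alpha$. The last nonzero position coordinate of $Q_\alpha$ is $\bar\tau$, so these vectors are independent.

For (b), let $\tau$ be the common length. Then $\tau\ge2$, and we discard the contexts of other lengths. At most $\zeta$ of the remaining contexts are constant sequences. So either the nonconstant ones have at least $3D$ different last tokens, or more than $\beta(8D)$ contexts share a last token.

\emph{Case 1: many last tokens.} Set $y_{\gamma\gamma'}=1$ and $y_{\gamma\bar\tau}=\gamma$ for all tokens $\gamma,\gamma'$, and set $y_{\bar t\bar\tau}=1$ for $t\le\tau$. For a context ending in $\gamma$,
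\[
P_\alpha=\gamma^2+\sum_{t<\tau}\alpha_t\,y_{\gamma\bar t}.
\]
Each last token has its own free variables $(y_{\gamma\bar t})_{t<\tau}$. Distinct contexts ending in $\gamma$ define distinct affine hyperplanes in these variables, none through the origin. So a generic point of $\{P_\alpha=0\}$ has nonzero entries and lies on no other such hyperplane. On $\{P_\alpha=0\}$ the affine map $Q_\alpha$ takes each value $-\gamma^2(v_t(\alpha)-v_\tau(\alpha))$ with $t<\tau$.

We choose contexts with different last tokens one at a time. Suppose fewer than $D$ have been chosen, and let $L$ be the span of their vectors $Q_\alpha$. More than $2D$ last tokens $\gamma$ remain, each with a nonconstant context $\alpha$ and a position $t$ with $\alpha_t\ne\gamma$. The token part of $v_t(\alpha)-v_\tau(\alpha)$ is $e_{\alpha_t}-e_\gamma$. These are the edge vectors of a graph with more than $2D$ non-isolated vertices, so their rank exceeds $D$. Hence one of the differences $v_t(\alpha)-v_\tau(\alpha)$ lies outside $L$, and a generic point of its hyperplane has $Q_\alpha\notin L$. After $D$ steps, give the variables of the unused last tokens positive values.

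\emph{Case 2: a common last token.} Let $G$ be the set of all remaining contexts that end in $\gamma$, with $|G|>\beta(8D)$. Set $y_{\gamma'\bar\tau}=1$ for all tokens $\gamma'$ and $y_{\gamma\bar t}=1$ for $t\le\tau$. For $\gamma'\ne\gamma$, the variable $y_{\gamma'\bar1}$ occurs only in the first weight of the contexts ending in $\gamma'$. By choosing it later we can ignore those contexts as well. On $G$ we have $w_t(\alpha)=g_{\alpha_t}\tilde g_t$, where $g_{\gamma'}=y_{\gamma\gamma'}$ and $\tilde g_t=y_{\bar t\bar\tau}$ are free. We fix one of the vectors $g,\tilde g$ and call the other $z$, as follows.

Suppose that $G$ shows more than $8D$ tokens at some position $t$. Fix a generic positive $\tilde g$ and put $p_\alpha=\sum_{t'}\tilde g_{t'}e_{\alpha_{t'}}\in\R^\zeta$. These vectors have rank greater than $8D$, because they do at $\tilde g=e_t$. They are distinct and have the same positive coordinate sum.

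Otherwise fix $g=(1,\ldots,\zeta)$ and put $p_\alpha=(\alpha_1,\ldots,\alpha_\tau)\in\R^\tau$. These vectors are distinct and have the same positive last entry. If their rank is $r$, then some $r$ coordinates distinguish them. So $|G|\le\min\{\zeta,8D\}^r$, and again $r>8D$.

In both situations $P_\alpha=\langle z,p_\alpha\rangle$, and the entrywise product of $z$ and $p_\alpha$ is a block of $Q_\alpha$. The $p_\alpha$ are pairwise non-proportional, and only the constant context can give a multiple of a coordinate vector. By Lemma~\ref{lma:hansen}, there is an elementary set $I_0$ of $4D$ nonconstant contexts.

The span of $I_0$ contains at most $4D$ coordinate vectors. In the basis $I_0$, each of them has a support of size at least two. Keep each member of $I_0$ independently with probability $1/2$, and then delete one member from each support that was kept entirely. In expectation at least $2D-D$ members survive. So there is an elementary set $I$ of size $D$ whose span contains no coordinate vector. A generic $z$ orthogonal to this span has nonzero entries, and $\langle z,p_\alpha\rangle\ne0$ for $\alpha\in G\setminus I$. The vectors $Q_\alpha$, $\alpha\in I$, are independent because the $p_\alpha$ are.
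\end{proof}

\begin{theorem}\label{thm:attention}
Let $H\in\N$, $D\in[d]$, and $\mu=\mu(D)$. For almost every $E$ there are $\xi_1,\ldots,\xi_H$ such that the space $\A$ in \eqref{eq:features} separates the points of $S$ and, for every $S'\subset S$:
\begin{enumerate}
\item[(i)] $\dim\A|_{S'}\ge\min\{HD,\,|S'|-D\mu\}$;
\item[(ii)] either $\dim\A|_{S'}\ge(H-\mu)D$, or $\A|_{S'}$ contains every function on $S'$ that vanishes on the contexts of length one.
\end{enumerate}
\end{theorem}
\begin{proof}
For each of the finitely many pairs $(I,S')$ with $I$ isolated in $S'$ and $|I|\le D$, fix a witness $y^*$. For almost every $E$, the first $|I|$ coordinates of the vectors $EQ_\alpha(y^*)$, $\alpha\in I$, form an invertible matrix for every such pair. Also, for almost every $E$, the products $E_{1i}E_{1j}$ over unordered pairs, including $i=j$, are linearly independent over $\mathbb Q$. Fix $E$ with both properties.

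Let $(I,S')$ be such a pair and let $\B\subset\R^{S'}$ be a subspace. We claim that, for some $\xi$, adjoining the first $D$ coordinates of $a_\xi$ to $\B$ gives dimension at least
\begin{equation}\label{eq:step}
|I|+\dim\B|_{S'\setminus I}.
\end{equation}
Choose functions in $\B$ and rows $J\subset S'\setminus I$ that form an invertible matrix of order $\dim\B|_{S'\setminus I}$. Add the rows $I$, and add as columns the first $|I|$ coordinates of $EQ_\alpha(y)/P_\alpha(y)$. Multiply each row $\alpha\in I$ by $P_\alpha(y)$ and evaluate at $y^*$. The old columns vanish on $I$, so the matrix is block triangular with invertible diagonal blocks. The original determinant is therefore a nonzero rational function of $y$. Under the substitution \eqref{eq:rational} the denominators are positive, and distinct monomials in the numerator become exponentials in $\xi$ with distinct exponents. So the determinant is nonzero for some $\xi$, proving the claim.

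Now remove from $S'$ a sequence of $h\le H$ sets of size at most $D$, each isolated in what remains at that time. Let $S''$ be the final remainder. Let $\B$ be spanned by the constants and the features of heads $h+1,\ldots,H$. Applying \eqref{eq:step} in reverse order gives $\xi_1,\ldots,\xi_h$ with
\begin{equation}\label{eq:chain}
\dim\A|_{S'}\ge|S'\setminus S''|+\dim\B|_{S''}.
\end{equation}

Remove isolated sets of size exactly $D$ for as long as possible. If $H$ removals are possible, the dimension is at least $HD$. If the process stops earlier, then by Lemma~\ref{lma:isolate} the remainder has at most $D-1$ lengths greater than one, and at most $\mu$ contexts of each length. So it has at most $D\mu$ members, which gives (i).

For (ii), we are done if $H-\mu$ removals are possible. Otherwise, after the process stops, repeatedly remove one context of each remaining length greater than one, as Lemma~\ref{lma:isolate}(a) allows. After at most $\mu$ further removals, $S''$ contains only contexts of length one, and $h<H$. On these contexts $a_\xi$ does not depend on $\xi$. So $\B|_{S''}=\A|_{S''}$, and this space does not depend on the $\xi_r$. By \eqref{eq:chain}, the kernel of $\A|_{S'}\to\A|_{S''}$ has dimension $|S'\setminus S''|$, as required.

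Finally, let $S'=\{\alpha,\alpha'\}$. If $|\alpha|\ge2$, then $\{\alpha\}$ is isolated and \eqref{eq:chain} gives dimension two. Two contexts of length one are separated because the numbers $E_{1\gamma}$ are distinct. We have imposed finitely many rank lower bounds, each satisfied by some $(\xi_1,\ldots,\xi_H)$. A generic choice satisfies all of them.
\end{proof}

\subsection{Rank Results for the FNN}

In this subsection $\psi$ is admissible, $S$ is any finite set, and $\A\subset\R^S$ is any subspace that contains the constants and separates points. The evaluation functionals $f\mapsto f(\alpha)$ on $\A$ are then nonzero and pairwise non-proportional. We call a subset of $S$ independent or elementary if its functionals are. For $J\subset S$ and $f$ near zero in $\A$, put
\[
\Pi_J(f)=\prod_{\alpha\in J}\psi'(\eta+f(\alpha)).
\]
These products appear when a minor of the Jacobian is expanded along the columns of one neuron. The next lemma finds a product that cannot cancel.

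\begin{lemma}\label{lma:product}
There is an independent set $I$ with $|I|\ge\frac12\dim\A$ such that, on every neighborhood of zero, $\Pi_I$ is not a linear combination of the $\Pi_J$ with $J\ne I$ independent and $|J|=|I|$.
\end{lemma}
\begin{proof}
Write $\varphi(x)=\psi'(\eta+x)$. First suppose that $\varphi,\varphi',\varphi'',\ldots$ are linearly independent near zero. By Lemma~\ref{lma:hansen}, choose an elementary $I$ with $|I|\ge\frac12\dim\A$. For each $J$ as in the statement, the span of $J$ does not contain $I$. Otherwise the two spans would be equal, forcing $J=I$. So some $f_J\in\A$ vanishes on $J$ but not on all of $I$.

The product of the directional derivatives along all the $f_J$ annihilates every $\Pi_J$. In the independent variables $u_\alpha=f(\alpha)$, $\alpha\in I$, it acts on $\Pi_I$ as a nonzero polynomial in the operators $\partial/\partial u_\alpha$. The functions $\prod_{\alpha\in I}\varphi^{(j_\alpha)}(u_\alpha)$ are linearly independent, so $\Pi_I$ is not annihilated.

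Now suppose that the derivatives are dependent. Then, near zero, $\varphi(x)=\sum_ip_i(x)e^{\sigma_ix}$ with distinct complex $\sigma_i$ and nonzero polynomials $p_i$. Extend $\varphi$ to $\mathbb C$ by this formula. Let $\sigma=\sigma_1$ have the largest modulus. It is nonzero because $\varphi$ is not a polynomial. Since $\operatorname{Re}(\sigma_i\bar\sigma)<|\sigma|^2$ for $i\ne1$,
\[
\frac{\varphi(s\bar\sigma+x/\sigma)}{p_1(s\bar\sigma)e^{s|\sigma|^2}}\longrightarrow e^x\qquad\text{as }s\to+\infty.
\]
Choose an injective $f_0\in\A$, and let $I$ be the maximal independent set that maximizes $\sum_{\alpha\in I}f_0(\alpha)$. It has size $\dim\A$. It is unique by basis exchange, because the weights are distinct.

A relation $\Pi_I=\sum_Jc_J\Pi_J$ near zero extends to the complexification of $\A$. Substitute $s\bar\sigma+f/\sigma$ for $f$, normalize, and let $s\to\infty$. All products have the same number of factors, so
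\[
\exp\Big(\sum_{\alpha\in I}f(\alpha)\Big)=\sum_Jc_J\exp\Big(\sum_{\alpha\in J}f(\alpha)\Big)\qquad\forall f\in\A.
\]
This fails for large positive multiples of $f_0$.
\end{proof}

\begin{theorem}\label{thm:fnn}
Let $R>0$ and $\nu\in\N$. Suppose $\dim\A|_{S'}\ge\min\{R,|S'|-\nu\}$ for all $S'\subset S$. If
\[
p\ge\nu+\zeta\left(\frac{2|S|}{R}+1\right),
\]
then every map $S\to\R^q$ has the form $\sum_{i=1}^pc_i\psi(f_i)$ with $c_i\in\R^q$ and $f_i\in\A$.
\end{theorem}
\begin{proof}
Call $f\in\A$ small if $\eta+f$ takes values in a fixed open interval around $\eta$ on which $\psi$ is analytic. We show by induction on $|S'|$ that there are small $f_1,\ldots,f_\kappa$ and $\tilde f_1,\ldots,\tilde f_\nu$, with $\kappa\le2|S'|/R+1$, such that
\begin{equation}\label{eq:span}
\sum_{i=1}^\kappa\psi'(\eta+f_i)\,\A+\operatorname{span}\{\psi(\eta+\tilde f_i)\mid i\in[\nu]\}
\end{equation}
restricts onto $\R^{S'}$.

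Suppose $\dim\A|_{S'}\ge|S'|-\nu$. Take $\kappa=1$ and $f_1=0$, so that the first summand is $\A$. For an injective $f_0\in\A$, the functions $\psi(\eta+wf_0)$ with small $w$ span $\R^{S'}$ by Lemma~\ref{lma:hermite}. So $\nu$ of them complete $\A|_{S'}$.

Otherwise $\dim\A|_{S'}\ge R$. Apply Lemma~\ref{lma:product} to $\A|_{S'}$ to get $I\subset S'$ with $|I|\ge R/2$. By induction, a space of the form \eqref{eq:span} with $\kappa\le2|S'|/R$ contains $|S'\setminus I|$ functions that are independent on $S'\setminus I$. Choose $g_1,\ldots,g_{|I|}\in\A$ that are independent on $I$. Adjoin the columns $\psi'(\eta+f)g_j$ to obtain a square matrix with rows indexed by $S'$. Laplace expansion along the new columns writes its determinant as $\sum_{|J|=|I|}c_J\Pi_J(f)$. Here $c_I\ne0$, and $c_J=0$ for dependent $J$. By Lemma~\ref{lma:product}, the determinant is nonzero for some small $f$. This completes the induction.

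Take $S'=S$ and consider the map $\A^\kappa\times\R^\nu\to\R^S$ given by
\[
(g,c)\mapsto\sum_{i=1}^\kappa\big(\psi(\eta+f_i+g_i)-\psi(\eta+f_i)\big)+\sum_{i=1}^\nu c_i\psi(\eta+\tilde f_i).
\]
It vanishes at the origin, where its differential has range \eqref{eq:span}. By Lemma~\ref{lma:scale}, every function on $S$ is a multiple of one of its values. Apply this to each of the $q$ output coordinates. The neurons $\psi(\eta+f_i)$ and $\psi(\eta+\tilde f_i)$ are shared by all coordinates, so $q\kappa+\kappa+\nu\le p$ neurons suffice.
\end{proof}

When $d<q$, the outputs of the FNN lie on a $d$-dimensional surface, however many heads there are. The next lemma makes this surface pass through many targets. It prescribes $\zeta$ of the inputs in advance, because the attention weights have no effect on contexts of length one.

\begin{lemma}\label{lma:surface}
Let $d<q$, $\kappa\in\N$, $n\le\kappa d$, and $m\ge5\zeta+4\kappa(q-d)$. Let $z_1,\ldots,z_\zeta\in\R$ be distinct. For any targets $Y_1,\ldots,Y_n,Y_1',\ldots,Y_\zeta'\in\R^q$, there are $F(x)=V^\top\psi(W^\top x+b)$ with $m$ neurons and points $x^1,\ldots,x^n\in\R^d$ such that $F(x^i)=Y_i$ and $F(z_\gamma e_1)=Y_\gamma'$ for all $i$ and $\gamma$.
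\end{lemma}
\begin{proof}
Choose distinct $s_1,\ldots,s_\kappa$ different from the $z_\gamma$. Choose $n$ distinct base points among the points $s_je_1$ and $s_je_1+e_a$, where $j\in[\kappa]$ and $2\le a\le d$.

By Lemma~\ref{lma:hermite}, there are $\zeta+2\kappa$ univariate neurons whose combinations can take any values at the $z_\gamma$, and any values and derivatives at the $s_j$. Let $\varphi_1$ be the combination that vanishes at all these points and has derivative one at each $s_j$. Similarly, four neurons give a function $\varphi_2$ that vanishes at $0$ and $1$ and has derivative one at both. Choose small $w_1,\ldots,w_\kappa$ such that $[\psi'(\eta+w_is_j)]_{i,j}$ is invertible.

Start from the network
\[
x\mapsto(\varphi_1(x_1),\varphi_2(x_2),\ldots,\varphi_2(x_d),0,\ldots,0).
\]
It vanishes at the base points and at every $z_\gamma e_1$. We consider three kinds of perturbation.

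First, varying the output weights of the first $\zeta+2\kappa$ neurons changes the values at the $z_\gamma e_1$ arbitrarily while fixing those at the base points. Second, moving a base point changes its first $d$ outputs arbitrarily to first order, and changes nothing else. Third, to each of the last $q-d$ outputs we add
\[
\sum_{i=1}^\kappa\big(\psi(\eta+w_ix_1+g_i(x))-\psi(\eta+w_ix_1)\big),
\]
with its own small affine functions $g_i$. On the slice $x_1=s_j$ the first-order change is $\sum_i\psi'(\eta+w_is_j)g_i$. This is an arbitrary affine function, independently for each $j$. The base points in a slice are affinely independent, so the last $q-d$ outputs at the base points change arbitrarily.

Thus the map from the parameters and points to the $n+\zeta$ outputs vanishes at a point where its differential is surjective, and Lemma~\ref{lma:scale} applies. The number of neurons is $\zeta+2\kappa+4(d-1)+\kappa(q-d+1)\le m$.
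\end{proof}

\subsection{Interpolation from Both Sub-layers}

\begin{theorem}\label{thm:lower}
Let $\psi$ be admissible and let $m\ge\zeta$. If $q/2<d<q$, assume also that $m\ge10\zeta$. Then $\capa=\Omega(N(\lambda'))$, where $\lambda'=\min\{\lambda,\lceil M/\zeta\rceil\}$.
\end{theorem}
\begin{proof}
Set $\ell=\max\{1,\lfloor\lambda'/200\rfloor\}$ and $\rho=\rho(\ell)$. By \eqref{eq:growth}, it suffices to prove that $\capa=\Omega(N(\ell))$. By Lemma~\ref{lma:mft}, we may assume that $N(\ell)\ge C_0m$ for an absolute constant $C_0$ as large as we wish. This forces $d>q/2$, since otherwise $N(\ell)\le4m$. It also makes $M$ as large as we wish, since $N(\ell)/m\le1+3M\ell^2$ and $\ell\le1+\log_2M$.

If $\ell>1$, then $\zeta\ell\le M/100$ and $64\ell<\lambda$. The latter gives $\beta(8\ell)^8\le\beta(64\ell)<M$. If $\ell=1$, then $\beta(8\ell)\le8^8$. Hence, for large $M$,
\begin{equation}\label{eq:mu}
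\mu(D)\le\zeta+M^{1/4}\qquad\forall D\le\ell.
\end{equation}
Let $S$ be any set of $n$ contexts, with arbitrary targets. Once $H$ and $D$ are specified, $\A$ denotes a space given by Theorem~\ref{thm:attention}. Additive constants are always absorbed into the bias $b$.

\emph{Case 1: $m_0\rho\le16m$.} Then $M\le17m$, so $\ell\le m$. With $R=\min\{d,m_0\rho\}$, we get $K(\ell)\le m\zeta+17mR$. For large $C_0$ this implies $R\ge64\zeta$. Therefore $m\ge R/16\ge4\zeta$ and $N(\ell)=O(mR/\zeta)$.

Take $D=\rho$ and $H=\lfloor R/\rho\rfloor$. Then $H\le m_0$, $D\le d_0$, and $R/2\le HD\le d$. So self-attention can write all $HD$ features into separate coordinates, and every neuron can have any pre-activation in $\A$. By \eqref{eq:mu},
\[
\nu:=D\mu(D)\le\max\{\zeta,M/100\}+\ell M^{1/4}\le m/2.
\]
Theorems~\ref{thm:attention}(i) and~\ref{thm:fnn} now give interpolation whenever $n\le mR/(16\zeta)$.

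\emph{Case 2: $m_0\rho>16m$.} Then $M\le2m_0\ell$. We also have $m_0\ge16\zeta$. This is immediate if $\ell=1$, and otherwise it follows from $\zeta\ell\le M/100$. Put $p=\min\{d,m\}$ and $L=\min\{d,\ell\}$. From \eqref{eq:K},
\[
K(\ell)\le m\zeta+4m_0\rho\max\{p,L\}.
\]
Define
\[
(D,s)=\begin{cases}(\rho,\,1)&\text{if }L\le p,\\ (L,\,\lceil p/\rho\rceil)&\text{if }L>p,\end{cases}
\qquad\qquad H=\left\lfloor\frac{m_0}{2s}\right\rfloor.
\]
If $L\le p$, then $H\ge m_0/4\ge2\zeta+M/(16\ell)$. If $L>p$, then $\zeta\le m=p<\ell$ and $s<\ell$, so $H\ge m_0/(4s)\ge M/(8\ell^2)$. In both cases \eqref{eq:mu} gives $H\ge2\mu(D)$. Also $pHD\ge m_0\rho\max\{p,L\}/8$, so $K(\ell)=O(pHD)$.

Any $p$ functions in $\A$ can be produced as coordinates of the attention output, up to additive constants, with at most $m_0/2$ heads. Indeed, for each $r\in[H]$ their coefficients form a $p\times D$ matrix of rank at most $s\rho\le sd_0$. We split this matrix among $s$ heads with the same $\xi_r$.

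Suppose $p\ge4\zeta$. By Theorem~\ref{thm:attention}(ii), Theorem~\ref{thm:fnn} applies with $R=HD/2$ and $\nu=\zeta$. It gives an interpolant with $p$ neurons whenever $n\le pHD/(8\zeta)$. We produce its $p$ pre-activations as attention outputs and pass one to each neuron.

For the rest of the proof, suppose $p<4\zeta$, so that $K(\ell)/\zeta=O(HD)$. Let $n<HD/2$. By Theorem~\ref{thm:attention}(ii), $\A$ contains every function on $S$ that vanishes on the contexts of length one.

Suppose $d\ge q$. We may take the columns of $Z$ to be affinely independent, since this holds for almost every $E$. Use $q\le m_0/2$ further heads with $A_r=0$ and with $B_r$ of rank at most one. Together with a constant, they can produce any values in $\R^q$ on the contexts of length one. Correcting the other contexts with functions in $\A$, we can produce any map $x:S\to\R^q$. Given targets $Y$ and a small $\epsilon>0$, we can solve
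\[
\psi(\eta+x_j(\alpha))-\psi(\eta)=\epsilon Y_j(\alpha)\qquad\forall j\in[q],\ \alpha\in S,
\]
because $\psi'(\eta)\ne0$. Dividing by $\epsilon$ gives an interpolant with $q+1\le m$ neurons.

Finally, suppose $q/2<d<q$, so that $p=d$ and $m\ge10\zeta$. On the context $(\gamma)$, the first coordinate of $a_{\xi_1}$ is $z_\gamma=E_{1\gamma}+E_{1\bar1}$, and we may take these numbers to be distinct. So we can produce any map $x:S\to\R^d$ that sends each length-one context $(\gamma)$ in $S$ to $z_\gamma e_1$. Apply Lemma~\ref{lma:surface} with $\kappa=\lfloor m/(8(q-d))\rfloor\ge1$. It gives interpolation if, in addition, $n\le\kappa d$. Since $\kappa d\ge m\zeta/(64(q-d))$, this completes the proof.
\end{proof}

We can now compare the upper and lower bounds. For the empirical capacity we assume, as in \cite{mft}, that $\psi$ is $(\R_{\mathrm{an}},\exp)$-definable. This holds for tanh, arctan, and GELU.

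\begin{theorem}\label{thm:main}
Let $\psi$ be admissible and continuously differentiable. Let $m\ge\zeta$, and let $m\ge10\zeta$ if $q/2<d<q$. If $m+m_0\ge\zeta\log\zeta$, then the model \eqref{eq:model} has
\[
\capa=\Theta\left(\min\left\{m+\frac{m\min\{d,m_0\rho\}+m_0\rho\min\{d,m+\lambda\}}{\zeta},\ \frac{m\zeta}{(\zeta-1-d)_+}\right\}\right),
\]
where $\rho=\min\{d,d_0,m,\lambda\}$. If $m+m_0<\zeta\log\zeta$, the upper bound still holds, and the lower bound holds after division by $\log\zeta$. If $\psi$ is also $(\R_{\mathrm{an}},\exp)$-definable, the same statements hold for the empirical capacity.
\end{theorem}
\begin{proof}
The displayed expression is $N(\lambda)$. Suppose $M\ge\zeta\log\zeta$. Then $M/\zeta\ge\frac12\log M$ if $M\le\zeta^2$, and $M/\zeta\ge\sqrt M$ otherwise. So $\lambda=O(\lambda')$, and Theorems~\ref{thm:upper} and~\ref{thm:lower} match by \eqref{eq:growth}. If $M<\zeta\log\zeta$, then $\lambda=O(\log\zeta)=O(m)$, so $N(\lambda)=O(N(1)\log\zeta)$.

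The empirical lower bound follows from Lemma~\ref{lma:mft}. For the upper bound we follow the method of \cite{mft}. The proof of Theorem~\ref{thm:upper} gives, for each term in the minimum, $n$ contexts on which the attainable targets have measure zero. For the first term, take the lexicographically first $n$ contexts in $[s]^\ell\times\{1\}$. They have at most $3n+\ell+1$ prefixes. This is $O(K(\lambda)/\zeta)$, because $K(\lambda)/\zeta\ge m+m_0/m\ge\sqrt M$. For the second term, take $n$ contexts in $[2]^{\lceil\log_2n\rceil}$, which have $O(n)$ prefixes.

A definable set of measure zero is nowhere dense \cite[Corollary~B.4]{sontag}. So some list of positive rational distributions lies outside the closure of the attainable lists. Form a corpus by appending one token to these contexts, with multiplicities that realize this list. If the loss approached that of the empirical distributions, the predictions would converge to the list, which is impossible.
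\end{proof}

\begin{remark}\label{rem:constant}
The condition on $m+m_0$ cannot simply be deleted. Let $m=d=d_0=\zeta>10$ and $m_0=\lfloor\zeta/5\rfloor$. Consider the $5\zeta$ constant sequences of length at most five. On a sequence of $\gamma$'s, each head returns $Ze_\gamma$ plus an average of the first five position vectors. The attention weights of a head are determined by $5\zeta+25$ numbers. Given these weights, the pre-activations are determined by $\zeta+5m_0$ vectors in $\R^m$. Including $V$, there are at most $2\zeta^2+m_0(10\zeta+25)<5\zeta q$ variables. So $\capa<5m$, while $N(\lambda)/m\to\infty$ as $\zeta\to\infty$. Here $\lambda'=2$, and Theorem~\ref{thm:lower} has the right order.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined the next-token prediction capacity of the one-layer multi-head transformer up to absolute constants, once the model is moderately large relative to its vocabulary. In this range, increasing the query dimension beyond one, or the value dimension beyond $\lambda$, changes the capacity by at most a constant factor. The number of heads, on the other hand, can multiply the capacity supplied by the neurons.

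Three boundary regimes are not determined up to constants: the width $m=\zeta-1$; the widths $\zeta\le m<10\zeta$ when $d$ is slightly smaller than $\zeta-1$; and $m\ge\zeta$ with $m+m_0<\zeta\log\zeta$, where a logarithmic gap remains. Our interpolants, like those of \cite{mft}, use exact real weights with no bound on their size. Quantitative bounds on the weights, sharp leading constants, and the effect of depth are left open.

\end{document}
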